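# KNOWLEDGE GRAPH EMBEDDING: A SHORT PROOF OF THE GENERALIZATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the known bound on the expected number of triples mispredicted by a maximum-likelihood knowledge graph embedding when facts are missing completely at random. The proof conditions the data on a rounded copy of the learned embedding and applies Pinsker's inequality twice. It needs neither tail bounds nor uniform convergence, and it gives smaller constants.

## 1 INTRODUCTION

A knowledge graph stores facts as triples, each made of two objects and a relation. Embedding methods fill in missing facts by fitting a vector to every object and relation and then scoring all candidate triples. The paper *Knowledge Graph Embedding: A Probabilistic Perspective and Generalization Bounds*, cited here as [KGE], analyzes such methods when true facts are hidden independently and the vectors are fitted by maximum likelihood. Its main result, Theorem 4, bounds the expected fraction of wrong predictions.

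The proof in [KGE] controls the log-likelihood of all embeddings at once. This takes McDiarmid's inequality, a union bound over a net, an integration of tails, a perturbation bound for the partition function, and a reduction from excess risk to uniform deviations. Only at the end does Pinsker's inequality convert divergence into mistakes.

**Main Technical Contributions** We show that Pinsker's inequality, which is needed anyway, also controls overfitting. This proves the main theorem of [KGE] under the same hypotheses and in a sharper form (Theorem 1). The complete proof, including that of Pinsker's inequality, is in Appendices A and B. It assumes only the inequalities of Jensen and Cauchy–Schwarz. Two by-products are not needed for that proof: a faster rate (Theorem 2) and a correction to the "realizable" variant of the bound (Section 6).

## 2 PRELIMINARIES

### 2.1 RANDOM KNOWLEDGE GRAPHS

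Fix a set $\mathcal O$ of $n\ge1$ objects and a set $\mathcal R$ of $m\ge1$ relations. A knowledge graph is a subset of $\mathcal T=\mathcal O\times\mathcal R\times\mathcal O$, and we identify it with its indicator vector. Norms are Euclidean and logarithms are natural.

For $v\in[0,1]^{\mathcal T}$, let $Q_v$ be the law of the graph that contains each triple $\tau$ independently with probability $v_\tau$. With the convention $0\ln0=0$, put

$$\ell(u,v)=\sum_{\tau\in\mathcal T}\big(u_\tau\ln v_\tau+(1-u_\tau)\ln(1-v_\tau)\big).$$

This function is affine in $u$, and $\ell(b,v)=\ln Q_v(b)$ for every graph $b$. Hence the Kullback–Leibler divergence $KL(Q_u\|Q_v)$ equals

$$KL(u\|v):=\ell(u,u)-\ell(u,v).$$

### 2.2 EMBEDDINGS

An embedding $\mathbb X$ assigns a vector from a set $\mathcal X\subseteq\mathbb R^d$ to each object and relation. A scoring function $\psi:\mathcal X^3\to\mathbb R$ gives the triple $\tau=(o,r,o')$ the score and probability

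$$s_\tau=\psi(\mathbf x_o,\mathbf x_r,\mathbf x_{o'}),\qquad q_\tau=\frac{e^{s_\tau}}{1+e^{s_\tau}}.$$

The *KG-distribution* of [KGE] is $P_{\mathbb X}=Q_q$. Since $s_\tau=\ln q_\tau-\ln(1-q_\tau)$, we have

$$\ell(u,q)-\ell(v,q)=\langle u-v,s\rangle. \tag{1}$$

As in [KGE], we assume that there are constants $D,M,K\ge0$ such that:

1. $\mathcal X$ has diameter at most $D$;
2. $|\psi|\le M$ on $\mathcal X^3$;
3. $|\psi(\mathbf x,\mathbf y,\mathbf z)-\psi(\mathbf x',\mathbf y',\mathbf z')|\le K(\|\mathbf x-\mathbf x'\|+\|\mathbf y-\mathbf y'\|+\|\mathbf z-\mathbf z'\|)$ on $\mathcal X^3$.

## 3 LEARNING SETTING

The ground truth is a graph $\mathcal G^*$ with $g$ triples. Each of them is hidden independently with probability $\delta\in(0,1)$. The indicator vector $B$ of the observed graph therefore has law $P=Q_p$, where $p_\tau=1-\delta$ on $\mathcal G^*$ and $p_\tau=0$ elsewhere.

From now on, $\mathbb X$ is an embedding that maximizes the log-likelihood $\ell(B,q)$, with ties broken by any fixed rule. Its scores $s$ and probabilities $q$ are thus functions of $B$. We write $\mathbb X^*$ for a maximizer of the expected log-likelihood, and $s^*,q^*$ for its scores and probabilities, which are not random. As in [KGE], these maximizers are assumed to exist.

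Given a threshold $t\in(0,1-\delta)$, a triple is predicted to be true when $q_\tau\ge t$. Let $\mathcal F$ be the set of triples on which this prediction disagrees with $\mathcal G^*$. We abbreviate

$$\Delta=\min\{t,\,1-\delta-t\},\qquad \kappa=KL(P\|P_{\mathbb X^*})=KL(p\|q^*).$$

## 4 INTUITION BEHIND THE PROOF

By (1), the learned embedding overfits by exactly $\langle B-p,s\rangle$, the correlation between its scores and the sampling noise. The partition function does not appear in this quantity.

Suppose that we are told only a rounded version $J$ of the learned embedding. Our best guess for the data changes from $p$ to $a=\mathbb E[B\mid J]$. Since $J$ nearly determines $s$, the expected overfitting is nearly $\mathbb E\langle a-p,s\rangle$. But $J$ takes few values, and conditioning on such a variable cannot move the mean of independent bits very far. This last fact follows from Pinsker's inequality in one line (Lemma 5).

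## 5 THE GENERALIZATION BOUND

Let $k=\lfloor DKn\sqrt d\rfloor+1$ and $H=d(n+m)\ln k$. The proof rounds each of the $d(n+m)$ coordinates of the embedding to one of $k$ levels, so there are at most $e^H$ rounded embeddings.

**Theorem 1.** *In the setting of Sections 2 and 3,*

$$2\Delta^2\,\mathbb E|\mathcal F|\le \kappa+\frac{3g}{n}+M\sqrt{\frac{gH}{2}}. \tag{2}$$

*In particular, the bound of [KGE, Theorem 4] holds whenever its right-hand side is defined, that is, whenever $4eDKn\sqrt d\ge1$:*

$$\mathbb E\left[\frac{|\mathcal F|}{n^2m}\right]\le\max\left\{\frac{\ln2}{t^2},\frac{\ln2}{(1-\delta-t)^2}\right\}\left(\frac4n+M\sqrt{\frac{g}{n^2m}}\sqrt{\frac{d\ln(4eDKn\sqrt d)}{n}}+\frac{\kappa}{n^2m}\right). \tag{3}$$

The factor $\ln 2$ arises in [KGE] because Pinsker's inequality is stated there in bits, although the likelihood is in nats. We prove (3) with $\kappa$ in nats, which is the stronger reading.

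**Remark 1.** In our copy of [KGE], the last square root in (3) also extends over $\kappa/(n^2m)$. This must be a misprint: the argument there produces that term as a separate summand, and the literal statement is false. To see this, take $\psi\equiv0$, $D=M=K=d=m=g=1$ and $\delta=t=1/3$. All $n^2-1$ false triples are predicted to be true. Yet $\kappa\le n^2\ln2$, so the literal bound on the error rate would be $O(1/n)$.

The estimates behind Theorem 1 also give a bound in which $M$ does not appear.

**Theorem 2.** *In the same setting, $\Delta^2\,\mathbb E|\mathcal F|\le\kappa+3g/n+2H$.*

For fixed $d,D,K,\Delta$, the error rate is thus $O(\kappa/(n^2m)+(\ln n)/n)$, however dense $\mathcal G^*$ is.

## 6 WHAT HAPPENS IN THE "REALIZABLE" CASE

Call a problem *$\gamma$-realizable* if every maximizer of the expected log-likelihood has $q^*_\tau\ge1-\gamma$ on $\mathcal G^*$ and $q^*_\tau\le\gamma$ elsewhere. This is the form of the definition used in the proofs of [KGE]. For $t\in(\gamma,1-\gamma)$, put $\Delta_\gamma=\min\{t-\gamma,1-\gamma-t\}$.

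A companion to the main result, [KGE, Theorem 6], asserts that (3) then holds without the $\kappa$ term and with leading factor $(\ln2)/\Delta_\gamma^2$. That assertion needs a further hypothesis.

**Example 1.** Take $d=m=1$, $\mathcal X=\{-1,5\}$, $\psi(x_o,x_r,x_{o'})=x_r$, $\mathcal G^*=\mathcal T$, $t=1/2$ and $\gamma=0.01$. For $n\ge3$, let

$$1-\delta=\theta+n^{-2},\qquad\text{where }\ \theta=\frac16\ln\frac{1+e^5}{1+e^{-1}}\approx0.78.$$

If $Y$ triples are observed, the log-likelihood at $x_r=5$ minus that at $x_r=-1$ is $6(Y-\theta n^2)$. Its expectation is $6>0$, and $e^5/(1+e^5)>0.99$, so the problem is $\gamma$-realizable.

By the central limit theorem, $Y<\theta n^2$ with probability tending to $1/2$. On that event the learner picks $x_r=-1$ and gets every triple wrong. The asserted bound, however, tends to zero.

Convexity is enough to restore the assertion.

**Theorem 3.** *Suppose that the problem is $\gamma$-realizable, that $t\in(\gamma,1-\gamma)$, and that the score vectors of all embeddings form a convex subset of $\mathbb R^{\mathcal T}$. Then*

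$$2\Delta_\gamma^2\,\mathbb E|\mathcal F|\le \frac{3g}{n}+M\sqrt{\frac{gH}{2}}.$$

## 7 RELATED WORK

The model, the bound (3), the discretization scale and the use of Pinsker's inequality to count mistakes all come from [KGE]. We know of no other published proof of (3). The PAC-Bayesian bounds of Lee et al. (2024) concern a different problem, in which both true and false triples are sampled with their labels.

Our treatment of overfitting belongs to the information-theoretic approach of Russo & Zou (2016) and Xu & Raginsky (2017). The latter paper also suggests quantizing the learner's output. The closest argument we know is that of Bassily et al. (2018, Appendix A.2), who combine mutual information with the Pinsker and Cauchy–Schwarz inequalities. Lemma 5 is an averaged form of the level-one inequality of Talagrand and Chang, which Impagliazzo et al. (2014) proved using entropy. We claim no novelty for these tools, only for the proof assembled from them.

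One could also shorten the argument of [KGE] with the maximal inequality for finitely many sub-Gaussian variables, or with the bound of Xu & Raginsky. Written out, these routes require Hoeffding's lemma and an exponential-moment argument with a tuned parameter. They still need rounding and Pinsker's inequality as well. Here the single display in Lemma 5 replaces those additional steps.

The device in that display, bounding one likelihood ratio by a sum and applying Jensen's inequality, comes from the resolvability bounds initiated by Barron & Cover (1991). See Brinda & Klusowski (2018), and Khribch & Alquier (2024) for a mutual information version. Theorem 2 has the familiar form of those bounds. Their complexity term does not shrink with $g$ or $M$, so they do not directly give (3).

## 8 CONCLUSIONS

The main bound of [KGE] follows from three facts: the log-likelihood is affine in the data, the learned embedding has a short approximate description, and divergence dominates squared distance. Only the learned embedding and one fixed competitor ever have to be examined.

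## REFERENCES

[KGE] *Knowledge Graph Embedding: A Probabilistic Perspective and Generalization Bounds.* Manuscript, anonymous in the version used here.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1991.

R. Bassily, S. Moran, I. Nachum, J. Shafer and A. Yehudayoff. Learners that use little information. *ALT*, 2018. arXiv:1710.05233.

W. D. Brinda and J. M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. 2018. arXiv:1712.10087.

R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28, 2014. arXiv:1205.0263.

E. M. Khribch and P. Alquier. Convergence of statistical estimators via mutual information bounds. 2024. arXiv:2412.18539.

J. Lee, M. Hwang and J. J. Whang. PAC-Bayesian generalization bounds for knowledge graph representation learning. *ICML*, 2024. arXiv:2405.06418.

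D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017. arXiv:1705.07809.

## A TWO INEQUALITIES

**Lemma 4** (Pinsker's inequality for independent bits)**.** *For $u,v\in[0,1]^{\mathcal T}$, we have $KL(u\|v)\ge2\|u-v\|^2$.*

*Proof.* The derivative of $z\mapsto-u_\tau\ln z-(1-u_\tau)\ln(1-z)$ is $(z-u_\tau)/(z(1-z))$, and $z(1-z)\le1/4$. Hence

$$KL(u\|v)=\sum_\tau\int_{u_\tau}^{v_\tau}\frac{z-u_\tau}{z(1-z)}\,dz\ \ge\ \sum_\tau2(v_\tau-u_\tau)^2.\qquad\square$$

**Lemma 5.** *Let $B\sim Q_p$, let $J$ be a function of $B$ with at most $e^H$ values, and let $a=\mathbb E[B\mid J]$. Then*

$$2\,\mathbb E\|a-p\|^2\le\mathbb E\,KL(a\|p)\le H.$$

*Proof.* The first inequality is Lemma 4. For the second, let $a^j=\mathbb E[B\mid J=j]$ for each value $j$ of positive probability. Then

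$$\mathbb E\,KL(a\|p)=\mathbb E\ln\frac{Q_a(B)}{Q_p(B)}\le\ln\sum_j\mathbb E\,\frac{Q_{a^j}(B)}{Q_p(B)}\le H.$$

The equality holds because, given $J$, the log-ratio $\ell(B,a)-\ell(B,p)$ is affine in $B$, and $B$ has mean $a$. The next step bounds $Q_a$ by $\sum_jQ_{a^j}$ and applies Jensen's inequality. Finally, each summand is at most $\sum_bQ_{a^j}(b)=1$. $\square$

## B PROOF OF THEOREM 1

*Step 1: from mistakes to overfitting.* Every $\tau\in\mathcal F$ has $|p_\tau-q_\tau|\ge\Delta$, so Lemma 4 gives $2\Delta^2|\mathcal F|\le KL(p\|q)$. Since $\mathbb X$ maximizes the likelihood, (1) gives

$$\ell(p,q^*)=\mathbb E\,\ell(B,q^*)\le\mathbb E\,\ell(B,q)=\mathbb E\,\ell(p,q)+\mathbb E\langle B-p,s\rangle. \tag{4}$$

Subtracting both sides from $\ell(p,p)$ and rearranging, we obtain

$$2\Delta^2\,\mathbb E|\mathcal F|\le\mathbb E\,KL(p\|q)\le\kappa+\mathbb E\langle B-p,s\rangle. \tag{5}$$

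*Step 2: conditioning on the rounded embedding.* Enclose $\mathcal X$ in a cube of side $D$, and partition the cube into $k^d$ cells of side $D/k$. Let $J$ list the cells that contain the $n+m$ vectors of $\mathbb X$. Then $J$ has at most $e^H$ values. Put $a=\mathbb E[B\mid J]$.

If two embeddings have the same list, their scores on any triple differ by at most $3KD\sqrt d/k\le3/n$. Since $B$ has at most $g$ ones,

$$\mathbb E\langle B-a,s\rangle=\mathbb E\big\langle B,\ s-\mathbb E[s\mid J]\big\rangle\le\frac{3g}{n}. \tag{6}$$

The vector $a-p$ vanishes outside $\mathcal G^*$, and $|s_\tau|\le M$. So Cauchy–Schwarz and Lemma 5 give

$$\mathbb E\langle a-p,s\rangle\le M\sqrt{g\,\mathbb E\|a-p\|^2}\le M\sqrt{\frac{gH}{2}}. \tag{7}$$

Inserting the sum of (6) and (7) into (5) proves (2).

*Deduction of (3).* Write $A=DKn\sqrt d$. If $4eA\ge1$, then $k\le\max\{1,2A\}\le4eA$. Together with $n+m\le2nm$, this gives $H/2\le dnm\ln(4eA)$. Now divide (2) by $2\Delta^2n^2m$, and use $3g\le4n^2m$ and $1/2\le\ln2$. $\square$

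## C PROOF OF THEOREM 2

Keep the notation of Appendix B. Since $\mathbb Ea=p$, Lemma 5 says that $\mathbb E\,\ell(a,a)\le\ell(p,p)+H$. By (1), (4) and (6),

$$\mathbb E\,\ell(a,q)=\mathbb E\,\ell(B,q)-\mathbb E\langle B-a,s\rangle\ge\ell(p,q^*)-\frac{3g}{n}.$$

Subtracting gives $\mathbb E\,KL(a\|q)\le\kappa+3g/n+H$. By Lemma 4,

$$\Delta^2|\mathcal F|\le\|p-q\|^2\le2\|a-p\|^2+2\|a-q\|^2\le KL(a\|p)+KL(a\|q).$$

Take expectations and apply Lemma 5 to the first term. $\square$

## D PROOF OF THEOREM 3

As a function of the score vector, the expected log-likelihood is $\langle p,s\rangle-\sum_\tau\ln(1+e^{s_\tau})$. Its gradient at $s^*$ is $p-q^*$. Because $s^*$ maximizes it over a convex set containing $s$, we have $\langle p-q^*,s^*-s\rangle\ge0$. Applying (1) to both $q$ and $q^*$ gives

$$KL(p\|q)-\kappa-KL(q^*\|q)=\langle p-q^*,s^*-s\rangle\ge0.$$

Every $\tau\in\mathcal F$ has $|q^*_\tau-q_\tau|\ge\Delta_\gamma$. So, by Lemma 4,

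$$2\Delta_\gamma^2|\mathcal F|\le KL(q^*\|q)\le KL(p\|q)-\kappa.$$

Take expectations and use the second inequality of (5), together with (6) and (7). $\square$
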